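# Minimizing Polarization and Disagreement by Maximizing Them: Bandit Interventions That Do Not Wait for Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Cinus, Kuroki, Miyauchi and Bonchi (2026) model the reduction of polarization and disagreement as a bandit problem in which Friedkin–Johnsen opinions reach equilibrium after every intervention. We ask what a platform can achieve if it does not wait. In the continuous-time model, the best switching schedule attains the equilibrium loss of the best convex combination of the available Laplacians. With $n$ agents and two interventions, this loss can be below $1$ while each fixed intervention has loss at least $n-2$.

This benchmark can be learned from noisy scalar feedback by running a bandit algorithm that *maximizes* the observed loss. For $K\le n/4$ interventions of bounded weighted degree, a sufficiently long horizon $T$, noise level $\sigma$, and at most $T/h$ rounds with $h\le1$, the minimax regret against the best schedule is
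$$\Theta\big(\sigma\sqrt{KT}+nT\min\{h,Kh^2\}\big),$$
up to an additive $O(n)$. In contrast, a learner that can deploy any convex combination but measures only at equilibrium suffers $\Omega(\sigma K\sqrt T)$.

## 1 Introduction

A social media platform decides who is exposed to whom, and so it shapes the opinions that its users express. In the Friedkin–Johnsen (FJ) model (Friedkin and Johnsen, 1990), each agent balances a fixed innate opinion against the expressed opinions of its neighbors. Musco et al. (2018) proposed choosing the network to minimize polarization plus disagreement at equilibrium, and showed that this objective is convex in the Laplacian.

Cinus et al. (2026) made the problem sequential. Their learner does not know the innate opinions. It picks one of $K$ networks on $n$ agents, lets the opinions converge, and observes a noisy value of the objective. They bound the regret against the best fixed network by $\widetilde O(\max\{1/\kappa,\sqrt n\}\sqrt{nT})$, where $\kappa$ measures the diversity of the networks.

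A platform, however, can change its feeds much faster than people change their minds. This raises a question that appears not to have been studied: *if the platform may intervene again before opinions settle, how low can the loss be driven, and how quickly can that be learned?*

**Our Contributions.**

1. We identify the benchmark. Up to an additive $n$, the best schedule has total loss $Tf^*$, where $f^*$ is the least equilibrium loss over convex combinations of the interventions (Proposition 1). The best fixed intervention can be worse by $\Omega(nT)$.
2. We prove a sign reversal. The regret for *minimizing* the loss against all schedules is at most $n$ plus the ordinary external regret for *maximizing* it (Proposition 1).
3. We give an algorithm that needs neither the innate opinions nor the networks. We prove that its dependence on the noise and on the number of rounds is optimal up to constants (Theorems 4.1 and 5.1). For arbitrarily large known intervention sets, we obtain regret $O(\sigma n\sqrt{T\min\{\log K,\,n\log 2T\}}+n)$ with no diversity assumption (Theorem 4.2).
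4. We show that measuring out of equilibrium is necessary for the optimal rate. Equilibrium feedback loses a factor of $\sqrt K$, even when every convex combination can be deployed (Theorem 5.2).

**Technical Challenges.** The sign reversal has a short proof, but the sharp rate requires two more steps. First, testing an intervention moves the opinions on which it is tested. The direct bound on this bias is of order $h$, and we reduce it to order $Kh^2$ by an exchange argument. Second, the losses have size $n$, whereas the leading term of the regret should depend only on $\sigma$. We achieve this by charging the fluctuation of the loss to the regret itself. Appendix A discusses related work and the origin of the tools.

## 2 Background

### 2.1 Friedkin–Johnsen Opinion Dynamics Model

The innate opinions form a mean-centered vector $s\in[-1,1]^n$. The interventions are Laplacians $L_1,\dots,L_K$ of undirected weighted graphs, with $K\ge2$. Put $A_i=I+L_i$, and let $\Lambda$ satisfy $I\preceq A_i\preceq\Lambda I$ for all $i$.

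A *schedule* is a measurable map $t\mapsto A(t)\in\{A_1,\dots,A_K\}$. Expressed opinions follow the standard continuous-time form of the model (Taylor, 1968):
$$\dot z(t)=s-A(t)z(t),\qquad z(0)=s. \tag{1}$$
Under a fixed intervention, $z(t)$ converges to the usual FJ equilibrium $A_i^{-1}s$. Under any schedule the mean of $z(t)$ remains zero, so polarization plus disagreement at time $t$ equals
$$c(t)=z(t)^\top A(t)z(t).$$

### 2.2 Offline Problem: The Best Blend of Interventions

The equilibrium loss of intervention $i$ is $f_i=s^\top A_i^{-1}s$. A *blend* is a point $p$ of the probability simplex $\Delta_K$. Set $A_p=\sum_ip_iA_i$ and $f(p)=s^\top A_p^{-1}s$. Fix a minimizer $p^*$ of $f$, and write
$$A^*=A_{p^*},\qquad z^*=(A^*)^{-1}s,\qquad f^*=f(p^*)=s^\top z^*.$$
The derivative of $f$ at $p^*$ toward the $i$-th vertex is nonnegative. This says that
$$\operatorname{gap}(A_i):=f^*-z^{*\top}A_iz^*\ge0. \tag{2}$$

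**Observation 1 (Blends can be much better).** Take a path on an even number $n$ of agents, with opinion $+1$ on its first half and $-1$ on its second half. Let $L_1$ consist of the odd edges and $L_2$ of the even edges, all with weight $n^3$. Each matching joins at most one pair of opposite opinions, so $f_1,f_2\ge n-2$. The unweighted path has spectral gap at least $4/n^2$, so $f^*\le n/(1+2n)<1$.

A linear difference remains when $\Lambda=2$. Split the agents into pairs with opinions $\pm1$. Let $L_1$ join half of the pairs and $L_2$ the other half, with weight $1/2$. Then $f_1=f_2=3n/4$ and $f^*=2n/3$.

## 3 Problem Formulation

**Online Learning Protocol.** The learner divides the interval $[0,T]$ into at most $N$ rounds, and we write $h=T/N$. Each round has two steps.

- The learner chooses an intervention and a duration $\ell>0$, using its past observations and its own randomness. The opinions continue from their current state according to (1).
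- The learner observes the single number $Y=\int_{\text{round}}c(t)\,dt+\sigma\sqrt\ell\,\xi$, where $\sigma>0$ and $\xi$ is a fresh standard Gaussian.

The noise variance is proportional to the duration, so splitting a round does not make its total more accurate. When rounds are long, $Y/\ell$ is essentially a noisy value of $f_i$, which is the feedback of Cinus et al.

**Objective and Regret.** We study
$$R_T=\int_0^Tc(t)\,dt-Tf^*.$$
Let $\mathrm{OPT}_T$ be the infimum of the total loss over all schedules, chosen with knowledge of $s$ and with unlimited switching. Proposition 1 shows that $R_T$ is within $n$ of the regret against $\mathrm{OPT}_T$.

**Norm Boundedness.** Put $\Gamma=\Lambda n$. Since $\frac12\frac d{dt}\|z\|^2\le\|z\|(\|s\|-\|z\|)$, every schedule satisfies
$$\|z(t)\|\le\|s\|\le\sqrt n,\qquad \|\dot z(t)\|\le2\Lambda\sqrt n,\qquad 0\le c(t)\le\Gamma. \tag{3}$$
Also $\|z^*\|\le\sqrt n$ and $f^*\le n$. We write $\|x\|_A^2=x^\top Ax$. The symbols $C$, $c_0$ and $O(\cdot)$ refer to universal positive constants.

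## 4 Algorithm and Regret Analysis

The algorithm works in blocks. In each block it deploys every intervention, in short pieces and in random order. It then gives more time to the interventions under which it observed a *higher* loss.

> **Algorithm 1: Shuffle-and-Maximize**
>
> **Input:** $K,T,N,\sigma,\Gamma$.
>
> Set $B=\lfloor N/(2K)\rfloor$, $b=T/B$, $\gamma=1/(2B)$ and $\eta=\min\{1/(64\Gamma),\ b/(\sigma\sqrt T)\}$.
>
> **For** $k=1,\dots,B$:
>
> 1. Let $w_k$ maximize $\eta\sum_{k'<k}\langle w,\hat g_{k'}\rangle+2\sum_i\sqrt{w_i}$ over $w\in\Delta_K$. Put $p_{k,i}=(1-\gamma)w_{k,i}+\gamma/K$.
> 2. Give intervention $i$ total time $p_{k,i}b$, cut into $\lceil Kp_{k,i}\rceil$ equal pieces.
> 3. Play all pieces in uniformly random order, one per round.
> 4. Let $\tilde g_{k,i}$ be the sum of the observations for intervention $i$, divided by $p_{k,i}b$. Set $\hat g_{k,i}=\min\{\tilde g_{k,i},\ 1/(2\eta\sqrt{w_{k,i}})\}$.

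A block has at most $2K$ pieces, each of length at most $b/K$. The algorithm therefore uses at most $N$ rounds.

### 4.1 Step 1: Reversing the Sign

**Proposition 1 (Benchmark and Sign Reversal).** *For every schedule,*
$$R_T\ \ge\ S_T-\tfrac12\|s\|^2,\qquad\text{where } S_T:=\int_0^T\Big(\|z-z^*\|_{A(t)}^2+\operatorname{gap}(A(t))\Big)dt\ge0, \tag{4}$$
*and*
$$R_T\ \le\ \int_0^T\big(z^\top A^*z-c\big)\,dt+\|s\|^2. \tag{5}$$
*Consequently, $|\mathrm{OPT}_T-Tf^*|\le n$.*

The proof is in Appendix B. The integral in (5) is at most $\max_i\int(z^\top A_iz-c)\,dt$. This is the external regret, along the realized trajectory, of a learner that treats $c$ as a reward.

**Remark 1.** To see why the sign changes, suppose that opinions are at the equilibrium $z=A_i^{-1}s$. Then $z^\top A_jz\ge2s^\top z-f_j=f_i+(f_i-f_j)$. Thus an intervention that eventually lowers the loss by $\delta$ first raises it by at least $\delta$. At the equilibrium of the worst intervention, no alternative gives an immediate improvement.

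### 4.2 Step 2: Controlling the Measurement Bias

**Proposition 2 (Exchange Bound).** *Start from a state of norm at most $\sqrt n$. Play pieces of length at most $\tau$ and total length $b$ in uniformly random order. Fix $i$, and let $\mu_j$ be the expected time average of $z^\top A_iz$ over piece $j$. Then, for any two pieces,*
$$|\mu_j-\mu_{j'}|\le C\Lambda^2n\,\tau\min\{1,\Lambda b\}.$$

The proof is in Appendix C. A piece moves the state during its own measurement, but it also moves the state seen by later pieces. Under a random order, these two effects cancel to first order.

### 4.3 Regret Analysis

**Theorem 4.1 (Regret of Shuffle-and-Maximize).** *If $T\ge K^2$ and $N\ge2K$, then for all interventions and innate opinions,*
$$\mathbb E R_T\le C\Big(\sigma\sqrt{KT}+\Lambda^2nT\min\{h,\Lambda Kh^2\}+n\Big).$$

The proof is in Appendix D. In the second example of Observation 1, a small constant $h$ already makes the algorithm better than every fixed intervention by $\Omega(nT)$ for large $T$.

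When the networks are known, their linear structure can be used. Let $m\le\min\{K,n^2\}$ be the dimension of the span of $A_1,\dots,A_K$.

**Theorem 4.2 (Large Intervention Sets).** *If $T\ge1$ and $N\ge32m(\Lambda T)^3\log K$, there is a learner that, for all innate opinions, satisfies*
$$\mathbb E R_T\le C\Big(\sigma\sqrt{mT\min\{\log K,\ n\log 2T\}}+n\Big).$$

The proof is in Appendix E.

## 5 Lower Bounds

Both main terms of Theorem 4.1 are necessary. The proofs for this section are in Appendix F.

**Theorem 5.1.** *Let $n\ge4K$ and $T\ge\max\{16,\sigma^2K\}$. Each statement below holds for some set of at most $K$ interventions with $\Lambda=2$.*

*(a) Every learner has $\mathbb E R_T\ge\sigma\sqrt{KT}/128$ for some $s$, whatever the value of $N$.*

*(b) There is an $s$ for which every schedule with at most $N$ rounds has $R_T\ge c_0\,nT\min\{1,h,Kh^2\}-n/2$.*

**Corollary 1 (Minimax Regret).** *Let $\mathfrak R$ be the supremum, over sets of at most $K$ interventions with $\Lambda=2$, of $\inf_{\mathrm{learner}}\sup_s\mathbb E R_T$. For $n\ge4K$ and $N\ge T\ge\max\{16,K^2,\sigma^2K\}$,*
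$$\mathfrak R+n\ \asymp\ \sigma\sqrt{KT}+nT\min\{h,Kh^2\}+n.$$

In particular, as $T\to\infty$, the number of rounds needed for regret $O(\sigma\sqrt{KT})$ is $\Theta(\sqrt{n/\sigma}\,K^{1/4}T^{5/4})$.

One could instead use fast switching only to emulate blends, and still measure at equilibrium. We model this approach generously. An *equilibrium learner* chooses in each round a blend $p$ and a duration $\ell$. It pays $\ell f(p)$ and observes $\ell f(p)+\sigma\sqrt\ell\,\xi$, with no time spent waiting.

**Theorem 5.2 (Equilibrium Feedback Is Weaker).** *Let $K$ be even, $n\ge4K$ and $T\ge\sigma^2K^4$. On the intervention set used for Theorem 5.1(a), every equilibrium learner has expected total loss at least $Tf^*+\sigma K\sqrt T/96$ for some $s$.*

The reason is that an equilibrium measurement reveals a value of $f$. A short measurement near the equilibrium $z=A_p^{-1}s$ reveals a derivative, since $z^\top A_iz=-\partial f/\partial p_i$.

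## 6 Conclusion

A platform that does not wait for equilibrium can compete with every switching schedule at the usual $K$-armed bandit rate, and it does so by maximizing the loss it observes. Cinus et al. warn that changing the sign of their objective would turn a depolarizing algorithm into a polarizing one. Our results show that which sign is beneficial depends on the time scale of measurement.

The matching bounds concern constant $\Lambda$ and $K\le n/4$. We do not claim that the powers of $\Lambda$, or Theorem 4.2, are optimal. Appendix B extends the sign reversal to discrete FJ updates with inertia, but the undamped discrete update remains open.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
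- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
- S. Chandrasekaran, G. De Pasquale, G. Belgioioso and F. Dörfler. Network-aware recommender system via online feedback optimization. arXiv:2408.16899, 2024.
- A. Childs, A. Ostrander and Y. Su. Faster quantum simulation by randomization. *Quantum*, 2019.
- U. Chitra and C. Musco. Understanding filter bubbles and polarization in social networks. arXiv:1906.08772, 2019.
- F. Cinus, Y. Kuroki, A. Miyauchi and F. Bonchi. Online minimization of polarization and disagreement via low-rank matrix bandits. ICLR, 2026. arXiv:2510.00803.
- N. Friedkin and E. Johnsen. Social influence and opinions. *J. Math. Sociol.*, 1990.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Y. Li, J. Preiss, N. Li, Y. Lin, A. Wierman and J. Shamma. Online switching control with stability and regret guarantees. L4DC, 2023.
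- Y. Lu, A. Meisami and A. Tewari. Low-rank generalized linear bandit problems. AISTATS, 2021.
- C. Musco, C. Musco and C. Tsourakakis. Minimizing polarization and disagreement in social networks. WWW, 2018.
- M. Nakamura, K. Ito and H. Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.
- S. Paul, L. Cruz Juarez, J. Deshmukh and K. Savla. On online control of opinion dynamics. arXiv:2603.17155, 2026.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.
- J. Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.
- D. Stilwell, E. Bollt and D. Roberson. Sufficient conditions for fast switching synchronization in time-varying network topologies. *SIAM J. Appl. Dyn. Syst.*, 2006.
- M. Taylor. Towards a mathematical theory of influence and attitude change. *Human Relations*, 1968.
- Y. Zhang and S. Cornelius. Tempological control of network dynamics. arXiv:2510.10926, 2025.
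- Y. Zhang and S. Strogatz. Designing temporal networks that synchronize under resource constraints. arXiv:2101.02721, 2021.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

# Appendix

## A Comparison with Existing Work

**Opinion dynamics.** The closest idea is due to Chitra and Musco (2019). Their administrator sees all expressed opinions and repeatedly minimizes disagreement, and they find that this increases polarization. They explain the effect through the variational form of the FJ equilibrium. Proposition 1 uses the same mechanism in the opposite direction and turns it into a global guarantee along arbitrary trajectories. Chandrasekaran et al. (2024) separate the time scales of users and recommender, and target locally optimal steady states. Paul et al. (2026) steer observed opinions while learning susceptibilities.

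**Switched systems.** It is classical that fast switching emulates the average Laplacian (Stilwell et al., 2006). Zhang and Cornelius (2025) select networks by state feedback. In other systems, time-varying networks can outperform optimal static ones (Zhang and Strogatz, 2021), whereas (4) shows that here no schedule improves on the best blend in the long run. Online switching control competes with the best fixed controller, under bandit feedback (Li et al., 2023) or full information (Nakamura et al., 2026). We know of no earlier regret bound against all schedules for the FJ objective.

**Tools.** The regularizer in Algorithm 1 comes from Audibert and Bubeck (2009) and Zimmert and Seldin (2021); the latter also use a self-bounding argument. Random ordering is known to cancel leading errors in product formulas (Childs et al., 2019). Appendix E adapts the exponential weights of Bubeck et al. (2012) and a covering idea of Lu et al. (2021). The statistical rates in Section 4.3 are thus familiar against a fixed arm, and the new point is that they hold against every schedule. Appendix F adapts the testing arguments of Auer et al. (2002) and Shamir (2013), and the Hadamard example from discrepancy theory (Spencer, 1985).

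## B Proof of Proposition 1

Write $A=A(t)$. Using $Az=s-\dot z$ and $s^\top z^*=f^*$,
$$c=\|z-z^*\|_A^2+2z^{*\top}Az-z^{*\top}Az^*=f^*+\|z-z^*\|_A^2+\operatorname{gap}(A)-2z^{*\top}\dot z.$$
Integration gives $R_T=S_T+2f^*-2z^{*\top}z(T)$. Since $f^*=\|z^*\|_{A^*}^2\ge\|z^*\|^2$, the last two terms sum to at least $2\|z^*\|^2-2\|z^*\|\|s\|\ge-\|s\|^2/2$. This proves (4).

Next, expanding $\|z-z^*\|_{A^*}^2\ge0$ and using (1) gives
$$z^\top A^*z\ \ge\ 2s^\top z-f^*=2c-f^*+\tfrac d{dt}\|z\|^2. \tag{6}$$
Subtracting $c$ and integrating proves (5).

By (4), $\mathrm{OPT}_T\ge Tf^*-n/2$. For the other direction, take a schedule of period $T/J$ that gives intervention $i$ a fraction $p_i^*$ of each period. Over a period, $A^*-A(t)$ integrates to zero and $z$ moves by at most $2\Lambda\sqrt n\,T/J$. The integral in (5) therefore tends to zero as $J\to\infty$, and so $\mathrm{OPT}_T\le Tf^*+n$. ∎

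**Remark 2 (Discrete updates).** Suppose that all interventions have the same degree matrix $D$. At each step, let the agents move a fraction $\alpha<1/2$ of the way to their discrete FJ update. With $M=(I+D)/\alpha$ and $\delta_t=z_{t+1}-z_t$, this means $M\delta_t=s-A(t)z_t$.

Put $c_t=z_t^\top A(t)z_t$, which is at least polarization plus disagreement. Since $A(t)\preceq2\alpha M$,
$$\|\delta_t\|_M^2=\|A(t)z_t\|_{M^{-1}}^2-\|s\|_{M^{-1}}^2+2s^\top\delta_t\le2\alpha c_t+2s^\top\delta_t.$$
Moreover, $2s^\top z_t=2c_t+\|z_{t+1}\|_M^2-\|z_t\|_M^2-\|\delta_t\|_M^2$ and $z_t\in[-1,1]^n$. Summing the inequality in (6) over $t<T$ now gives
$$(1-2\alpha)\sum_tc_t\le Tf^*+\sum_t\big(z_t^\top A^*z_t-c_t\big)+\|s\|_M^2+2n.$$

## C Proof of Proposition 2

Let $\psi(z)=z^\top A_iz$, and set
$$\varepsilon=\min\{1,\Lambda b\},\qquad \delta=\Lambda\tau\sqrt n,\qquad \beta=\Lambda\sqrt n\,\varepsilon\delta=\Lambda^2n\tau\varepsilon.$$
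Pair each order of the pieces with the order obtained by exchanging $j$ and $j'$, and fix one such pair. The two trajectories agree until the earlier of these two pieces begins. Call their common state at that moment $x$. By (3), all states on both trajectories lie within $2\varepsilon\sqrt n$ of $x$.

**Linearization.** Let $d=2A_ix$, so that $\|d\|\le2\Lambda\sqrt n$. For any two states $y,y'$ on these trajectories,
$$\psi(y')-\psi(y)=(y'+y)^\top A_i(y'-y)=d^\top(y'-y)+O\big(\Lambda\varepsilon\sqrt n\,\|y'-y\|\big). \tag{7}$$
Let piece $j$ have length $\ell_j$ and matrix $A_{(j)}$. Put $u_j=\ell_j(s-A_{(j)}x)$, so that $\|u_j\|\le2\delta$. During this piece, in either order, the velocity differs from $u_j/\ell_j$ by at most $2\Lambda\varepsilon\sqrt n$. If the piece starts at $y$, the state after a fraction $\lambda$ of it is therefore $y+\lambda u_j+O(\varepsilon\delta)$. By (7), the average of $\psi$ over the piece is
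$$\psi(y)+\tfrac12d^\top u_j+O(\beta). \tag{8}$$
The same statements hold for $j'$.

**The intermediate pieces.** The pieces between $j$ and $j'$ act by the same affine map in both orders. Its linear part $P$ is a product of contractions $e^{-\ell A}$, each within $\Lambda\ell$ of $I$. Hence $\|P\|\le1$ and $\|P-I\|\le2\varepsilon$.

Let $y_j$ be the starting state of $j$ in the order where it comes after $j'$, and define $y_{j'}$ symmetrically. Then
$$y_j-y_{j'}=P\big(u_{j'}-u_j+O(\varepsilon\delta)\big)=u_{j'}-u_j+O(\varepsilon\delta).$$
By (7), $\psi(y_j)-\psi(y_{j'})=d^\top(u_{j'}-u_j)+O(\beta)$.

**Cancellation.** By (8), the averages over piece $j$ in the two orders sum to $\psi(x)+\psi(y_j)+d^\top u_j+O(\beta)$. Subtracting the corresponding sum for $j'$ leaves
$$d^\top(u_{j'}-u_j)+d^\top(u_j-u_{j'})+O(\beta)=O(\beta).$$
Averaging over all pairs of orders completes the proof. ∎

## D Proof of Theorem 4.1

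### D.1 Auxiliary Results

**Lemma 1.** *Every schedule satisfies $\int_0^T(c-f^*)^2dt\le8\Gamma(R_T+n/2)$.*

*Proof.* With $A=A(t)$, we have $c-f^*=(z-z^*)^\top A(z+z^*)-\operatorname{gap}(A)$. Also $\|z+z^*\|_A^2\le4\Gamma$ and $0\le\operatorname{gap}(A)\le n$. Cauchy–Schwarz gives
$$(c-f^*)^2\le8\Gamma\|z-z^*\|_A^2+2n\operatorname{gap}(A).$$
Integrate and apply (4). ∎

The next lemma is the standard bound for this regularizer. We include a proof for completeness.

**Lemma 2.** *Let $w_k$ maximize $\sum_{k'<k}\langle w,v_{k'}\rangle+2\sum_i\sqrt{w_i}$ over $\Delta_K$. Suppose that $\sqrt{w_{k,i}}\,v_{k,i}\le1/2$ for all $k,i$. Then every $p\in\Delta_K$ satisfies*
$$\sum_k\langle p-w_k,v_k\rangle\le2\sqrt K+2\sum_{k,i}w_{k,i}^{3/2}v_{k,i}^2.$$

*Proof.* Let $\Psi(x)=\max_{w\in\Delta_K}\{\langle w,x\rangle+2\sum_i\sqrt{w_i}\}$. The maximizer $w$ is interior, so $x_i+w_i^{-1/2}=\lambda$ for some $\lambda$ and all $i$. Thus $\Psi(x)=\lambda+\sum_i\sqrt{w_i}$. If $\sqrt{w_i}v_i\le1/2$ for all $i$, then
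$$\Psi(x+v)\le\lambda+\sum_i\max_{q\ge0}\Big\{2\sqrt q-q\big(w_i^{-1/2}-v_i\big)\Big\}=\lambda+\sum_i\frac{\sqrt{w_i}}{1-\sqrt{w_i}v_i}.$$
Since $(1-y)^{-1}\le1+y+2y^2$ for $y\le1/2$, this is at most $\Psi(x)+\langle w,v\rangle+2\sum_iw_i^{3/2}v_i^2$. Now telescope, using $\Psi(0)=2\sqrt K$ and $\Psi(x)\ge\langle p,x\rangle$. ∎

### D.2 Proof of the Theorem

Let $G_{k,i}\in[0,\Gamma]$ be the average of $c$ over the time given to intervention $i$ in block $k$. The schedule of a block is chosen before any of its noise is observed. Hence
$$\tilde g_{k,i}=G_{k,i}+\frac{\sigma\,\xi_{k,i}}{\sqrt{p_{k,i}b}},$$
where $\xi_{k,i}$ is standard Gaussian and independent of the past and of the block's order. We will use
$$w_{k,i}\le2p_{k,i},\qquad p_{k,i}b\ge\frac T{2KB^2},\qquad b\le4Kh.$$

**Second-order term.** Apply Lemma 2 with $v_{k,i}=\eta(\hat g_{k,i}-f^*)$. Subtracting the constant $f^*\ge0$ does not change $w_k$, and the truncation ensures the hypothesis of the lemma.

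The truncation level is at least $32\Gamma\ge f^*$, so $|\hat g_{k,i}-f^*|\le|\tilde g_{k,i}-f^*|$. By Jensen's inequality and $\sum_i\sqrt{w_{k,i}}\le\sqrt K$,
$$\mathbb E\sum_iw_{k,i}^{3/2}(\hat g_{k,i}-f^*)^2\le\frac2b\,\mathbb E\int_{\text{block }k}(c-f^*)^2dt+\frac{2\sigma^2\sqrt K}b.$$
Lemmas 1 and 2 and the choice of $\eta$ then give
$$
\begin{aligned}
b\sum_k\mathbb E\langle p^*-w_k,\hat g_k\rangle
&\le\frac{2b\sqrt K}\eta+32\eta\Gamma\Big(\mathbb ER_T+\frac n2\Big)+4\eta\sigma^2\sqrt K\,B\\
&\le6\sigma\sqrt{KT}+128\,\Gamma b\sqrt K+\tfrac12\mathbb ER_T+\tfrac n4.
\end{aligned}\tag{9}
$$

**Truncation error.** The quantity $G_{k,i}$ is at most half of the truncation level. Measured in standard deviations of the noise, the other half is
$$\frac{\sqrt{p_{k,i}b}}{4\eta\sigma\sqrt{w_{k,i}}}\ge\sqrt{B/32}.$$
Since $\mathbb E(\xi-a)_+\le e^{-a^2/2}$ for $a\ge0$,
$$0\le\mathbb E(\tilde g_{k,i}-\hat g_{k,i})\le\sigma\sqrt{2K/T}\,Be^{-B/64}\le C\sigma\sqrt{K/T}. \tag{10}$$

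**Measurement bias.** Condition on the past at the start of block $k$, and fix $i$. The expectations of $G_{k,i}$ and of $\frac1b\int_{\text{block }k}z^\top A_iz\,dt$ are both convex combinations of the numbers $\mu_j$ in Proposition 2. Taking $\tau=b/K$, they differ by at most
$$\beta':=C\Lambda^2n\min\{h,\Lambda Kh^2\}.$$
Together with (10), this gives
$$b\sum_k\mathbb E\langle p^*,\hat g_k\rangle\ge\mathbb E\int_0^Tz^\top A^*z\,dt-\beta'T-C\sigma\sqrt{KT}. \tag{11}$$

**Final regret bound.** We have $\hat g_k\le\tilde g_k$ and $\langle w_k,G_k\rangle\le\langle p_k,G_k\rangle+\gamma\Gamma$. Therefore
$$b\sum_k\mathbb E\langle w_k,\hat g_k\rangle\le\mathbb E\int_0^Tc\,dt+\Gamma b/2. \tag{12}$$
Combining (5), (9), (11) and (12) yields
$$\tfrac12\mathbb ER_T\le C\sigma\sqrt{KT}+\beta'T+\tfrac54n+129\,\Gamma b\sqrt K.$$
Finally, $\Gamma b\sqrt K\le4n\Lambda K^{3/2}h$. Because $T\ge K^2$, we have both
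$$\Lambda K^{3/2}h\le\Lambda^2Th\qquad\text{and}\qquad\Lambda K^{3/2}h\le1+\Lambda^2K^3h^2\le1+\Lambda^3TKh^2.$$
The last term is thus absorbed by the others. ∎

## E Proof of Theorem 4.2

**The learner.** Let $a_i\in\mathbb R^m$ be the coordinates of $A_i$ in a basis of the span, and let $Q(p)=\sum_ip_ia_ia_i^\top$. By the theorem of Kiefer and Wolfowitz (1960), some $\pi\in\Delta_K$ satisfies $a_i^\top Q(\pi)^{-1}a_i\le m$ for all $i$. Use $N$ rounds of length $h$, and set
$$\gamma=\frac1{2\Lambda T},\qquad \nu=\sigma\sqrt h+\Gamma h,\qquad \eta=\frac1\nu\sqrt{\frac{\log K}{mN}}.$$
In round $r$, let $w_{r,i}\propto\exp(\eta\sum_{r'<r}\hat g_{r',i})$ and play $I_r\sim p_r=(1-\gamma)w_r+\gamma\pi$. After observing $Y_r$, set
$$\rho_{r,i}=a_i^\top Q(p_r)^{-1}a_{I_r},\qquad \hat g_{r,i}=\rho_{r,i}Y_r.$$
Then $|\rho_{r,i}|\le m/\gamma$ and $\mathbb E\sum_iw_{r,i}\rho_{r,i}^2\le2m$. The assumption on $N$ gives $\eta\nu|\rho_{r,i}|\le1/2$.

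**Exponential weights.** Given the past and $I_r$, the expectation of $e^{\eta\hat g_{r,i}}$ is $e^{x+y}$, where
$$x=\eta\rho_{r,i}\int_{\text{round }r}c\,dt,\qquad y=\tfrac12\eta^2\rho_{r,i}^2\sigma^2h.$$
Since $|x|\le1/2$ and $0\le y\le1/8$,
$$e^{x+y}\le1+x+2x^2+2y\le1+x+2\eta^2\nu^2\rho_{r,i}^2.$$
Telescoping the weights gives $\eta\sum_r\langle p^*,\hat g_r\rangle\le\log K+\sum_r\log\sum_iw_{r,i}e^{\eta\hat g_{r,i}}$. Using $\log u\le u-1$, we obtain
$$\sum_r\mathbb E\langle p^*-w_r,\hat g_r\rangle\le\frac{\log K}\eta+4\eta\nu^2mN\le5\sigma\sqrt{mT\log K}+n.$$

**Bias.** Let $z_r$ be the state at the start of round $r$. By (3), each $z^\top A_iz$ changes by at most $4\Lambda^2nh$ during the round. The quantity $z_r^\top A_iz_r$ is linear in $a_i$, so
$$\mathbb E[\hat g_{r,i}\mid\text{past}]=h\,z_r^\top A_iz_r+O(\Lambda^2nh^2m/\gamma).$$
These errors, and those from replacing $z_r$ by $z(t)$, total $O(nm\Lambda^3T^3/N)=O(n)$. Replacing $w_r$ by $p_r$ costs at most $\gamma\Gamma T\le n$. Thus (5) gives $\mathbb ER_T\le5\sigma\sqrt{mT\log K}+Cn$.

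**Reducing the intervention set.** Cover $[-1,1]^n$ by at most $(2T)^n$ points with $\ell_\infty$ error $1/T$. For each point, Carathéodory's theorem gives an optimal blend supported on at most $m+1$ interventions. Keep only the interventions in these supports.

Replacing $s$ by its nearest point $s'$ changes every $f(p)$ by at most $\|s-s'\|\|s+s'\|\le2n/T$. Hence restricting to the smaller set increases $Tf^*$ by at most $4n$. The logarithm of its size is $O(n\log2T)$ and is at most $\log K$. Run the learner above on this set. ∎

## F Proofs of the Lower Bounds

### F.1 Auxiliary Results

**Pairs.** Our instances consist of disjoint pairs of agents, and any remaining agents are isolated with opinion zero. Pair $j$ has innate opinions $\pm\sqrt{\theta_j/2}$, where $\theta_j\in[0,2]$. An intervention *joins* a pair by placing an edge of weight $1/2$ between its members.

Let $u_j(t)\in\{0,1\}$ indicate that pair $j$ is joined. Its expressed opinions are $y_j(t)$ times its innate ones, where
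$$\dot y_j=1-(1+u_j)y_j,\qquad y_j(0)=1,\qquad c=\sum_j\theta_j(1+u_j)y_j^2. \tag{13}$$
In particular, $y_j\in[1/2,1]$. A blend that puts mass $\bar u_j$ on the interventions joining pair $j$ has equilibrium loss $\sum_j\theta_j/(1+\bar u_j)$.

**Change of measure.** Suppose that two instances have loss rates $c$ and $c'$ under the same sequence of decisions. The chain rule for relative entropy, and Cauchy–Schwarz within each round, show that the laws of the interaction satisfy
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac1{2\sigma^2}\,\mathbb E_{\mathbb P}\int_0^T(c-c')^2dt. \tag{14}$$

**Connectivity.** The graphs below can be made connected by adding a common connected graph with arbitrarily small weights. This changes $\Lambda$ and all loss rates by an arbitrarily small amount, uniformly over schedules and opinions. By (14), the bounds survive with an arbitrarily small loss.

### F.2 Proof of Theorem 5.1(a)

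Take pairs $0,1,\dots,K$, and let intervention $i$ join only pair $i$. Put $\varepsilon=\frac\sigma4\sqrt{K/T}\le\frac14$. In instance $j$, set $\theta_j=\varepsilon$ and all other $\theta$'s to zero. Let $T_j$ be the time spent on intervention $j$.

For $j\ge1$ we have $z^*=s/2$, and every intervention other than $j$ has gap $\varepsilon/4$. By (4),
$$R_T\ge\tfrac\varepsilon4(T-T_j)-\tfrac\varepsilon2.$$

In instance $0$, the loss rate is constantly $\varepsilon$. Checking the cases $u_j=0$ and $u_j=1$ gives
$$\big((1+u_j)y_j^2-1\big)^2\le u_j+2(1-y_j).$$
By (13), $\int_0^T(1-y_j)\,dt=y_j(T)-1+\int_0^Tu_jy_j\,dt\le T_j$. Hence (14) gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le3\varepsilon^2\,\mathbb E_0T_j/(2\sigma^2)$.

By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_{j=1}^K\mathbb E_jT_j\le\frac TK+T\sqrt{\frac{3\varepsilon^2T}{4\sigma^2K}}\le\frac{3T}4.$$
Some instance therefore has $\mathbb ER_T\ge\varepsilon T/16-\varepsilon/2\ge\varepsilon T/32=\sigma\sqrt{KT}/128$. ∎

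### F.3 Proof of Theorem 5.1(b)

**Construction.** Rounding $K$ down changes only the constant, so assume that $K$ is a power of two. Let $H$ be a $K\times K$ Hadamard matrix whose first row is all ones, and let $r=\lfloor n/(4K)\rfloor\ge n/(8K)$.

For each row $j\ge2$, create $r$ pairs that intervention $i$ joins exactly when $H_{ji}=1$. Create $r$ further pairs that it joins exactly when $H_{ji}=-1$. Every pair has $\theta=2$.

Under a blend, the two groups of a row contribute $2r\big(\frac1{1+\bar u}+\frac1{2-\bar u}\big)$ for some $\bar u\in[0,1]$. This is minimized at $\bar u=1/2$, which the uniform blend attains for every row. Thus $z^*=2s/3$.

Let $e_j=y_j-2/3$ for the first group of row $j$, and let $i(t)$ be the current intervention. Then
$$S_T\ge2r\sum_{j\ge2}\int_0^Te_j^2\,dt,\qquad \dot e_j=-\tfrac13H_{j,i(t)}-(1+u_j)e_j. \tag{15}$$

**Imbalance in a window moves the opinions.** Put $W=\min\{1,Kh/16\}$. Let $o(t)\in\mathbb R^K$ list the times spent on the interventions during $[t,t+W]$. Integrating the equation in (15) over this window gives
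$$(Ho(t))_j^2\le27\Big(e_j(t)^2+e_j(t+W)^2+4W\int_t^{t+W}e_j^2\Big).$$
Orthogonality gives $\sum_{j\ge2}(Ho)_j^2=K\|o\|^2-W^2$. Summing over $j$, integrating over $t$, and using $W\le1$, we get
$$\int_0^{T-W}\big(K\|o(t)\|^2-W^2\big)dt\le162\sum_{j\ge2}\int_0^Te_j^2\,dt. \tag{16}$$

**Many windows are imbalanced.** Let $J(t)$ be the number of switches inside the window. Since $\int J(t)\,dt\le NW$, the set where $J(t)>4W/h$ has measure at most $T/4$. Its complement in $[0,T-W]$ has measure at least $T/4$.

On that complement, the window uses at most $M:=1+\lfloor4W/h\rfloor\le K/2$ interventions. Hence $\|o(t)\|^2\ge W^2/M$, and the integrand on the left of (16) is at least $KW^2/(2M)$. The integrand is nonnegative everywhere, so
$$S_T\ge\frac{2r}{162}\cdot\frac T4\cdot\frac{KW^2}{2(1+4W/h)}.$$
Now $rK\ge n/8$ and $W^2/(1+4W/h)\ge\frac15\min\{W^2,Wh\}$. Substituting $W$ gives $S_T\ge c_0\,nT\min\{1,h,Kh^2\}$, and (4) completes the proof. ∎

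### F.4 Proof of Theorem 5.2

Let $\delta^2=\sigma/(12\sqrt T)$, so that $\delta\le1/K$. For $\omega\in\{\pm1\}^{K/2}$, define $q\in\Delta_K$ by
$$q_{2j-1}=\tfrac1K+\delta\omega_j,\qquad q_{2j}=\tfrac1K-\delta\omega_j.$$
Set $\theta_0=0$ and $\theta_i=(1+q_i)^2/2\le2$ for $i\ge1$. For a blend $p$, put $x_j=(p_{2j-1}-p_{2j})/2$. Since $\sum_i(p_i-q_i)=0$,
$$f(p)-f(q)=\frac12\sum_i\frac{(p_i-q_i)^2}{1+p_i}\ge\frac12\sum_j(x_j-\delta\omega_j)^2.$$
So $q$ is optimal, and the regret is at least $\frac12\sum_jU_j^\omega$, where $U_j^\omega=\int_0^T(x_j(t)-\delta\omega_j)^2dt$.

Let $\omega'$ be $\omega$ with coordinate $j$ flipped. We claim that
$$\mathbb E_\omega U_j^\omega+\mathbb E_{\omega'}U_j^{\omega'}\ge\delta^2T. \tag{17}$$
We may assume that $\mathbb E_\omega U_j^\omega\le\delta^2T$, which implies $\mathbb E_\omega\int_0^Tx_j^2\,dt\le4\delta^2T$. The flip exchanges $\theta_{2j-1}$ and $\theta_{2j}$, which differ by at most $3\delta$. It therefore changes $f(p)$ by at most $6\delta|x_j|$. By (14),
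$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le72\delta^4T/\sigma^2=\tfrac12,$$
so the total variation distance is at most $1/2$. On every sample path, $U_j^\omega+U_j^{\omega'}\ge2\delta^2T$. Integrating this against $\min\{d\mathbb P_\omega,d\mathbb P_{\omega'}\}$ proves (17).

Averaging over $\omega$, some instance has expected regret at least
$$\frac12\cdot\frac K2\cdot\frac{\delta^2T}2=\frac{\sigma K\sqrt T}{96}.\qquad∎$$
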